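# Partial variance reduction can be chaotic on strongly convex federated problems

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPVR applies control variates only to the coordinates selected by a mask. The empty mask gives FedAvg and the full mask gives SCAFFOLD. With exact gradients and step size $\eta\le1/\beta$, both endpoints converge on $\beta$-smooth strongly convex problems for any number $K$ of local steps. We ask whether the masks in between inherit this property, and find an exact threshold. Let $\gamma=\eta\beta$. If $\gamma^2(K^2-1)\le24(2-\gamma)$, a round of FedPVR is a contraction for every mask. Otherwise, every mask other than the two endpoints can reproduce any compactly supported smooth flow in $d-2$ of its $d$ coordinates, exactly up to a change of variables, on strongly convex clients. Multiple attractors, persistent oscillation and chaos all occur. At $\eta=1/\beta$, five local steps are always safe and six are not. We also give a modified aggregation rule, with the same communication cost, that is contractive for every mask and every $K$.

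## 1. Introduction

Local steps save communication in federated learning, but they let clients with different data drift apart. FedAvg [2] accepts the resulting bias. SCAFFOLD [3] removes it with one control variate per parameter. Li, Schmidt, Alstrøm and Stich [1] proposed a compromise, FedPVR, which keeps control variates only on a mask such as the last layers of a network.

Their analysis presents the mask as an interpolation: it enters the rate through the heterogeneity $\zeta_{1-p}$ left on the uncorrected coordinates. For convex problems the analysis requires $\eta K\beta\le1/80$, whereas their experiments take about 200 local steps per round. This leaves a basic question open. *When both endpoints converge, does the interpolation converge too?*

It need not, and the reason is specific to partial masks. At the fixed point of SCAFFOLD, clients stand still during a round. At a fixed point of FedPVR, their uncorrected coordinates keep moving. This motion acts as a clock, exposing the corrected coordinates to a different curvature at each local step. The control variates can then push the server model away from the minimizer.

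Our contributions are the following.

- We prove that FedPVR is a contraction for every mask when $\eta K\beta\le\sqrt{48-24\gamma+\gamma^2}$. This bound increases from $5$ to $4\sqrt3$ as the step size decreases (Theorem 1).
- We prove that the bound is exact for every partial mask in dimension at least three. Beyond it, FedPVR can follow an arbitrary flow, even on problems where FedAvg and SCAFFOLD both reach the exact minimizer (Theorem 2). This is our main result.
- We show that two matched averages of the local iterates remove the threshold (Theorem 3).

## 2. Related work

### 2.1 Federated learning

On strongly convex clients, FedAvg contracts to a unique, generally biased, fixed point [4]. Charles and Rush [9] construct closed orbits of its server dynamics using non-convex clients. Khandelwal et al. [8] observe that the sharpness reached in deep federated training hardly depends on $K$, so conditions of the form $\eta K\beta=O(1)$ fail when $K$ is large.

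### 2.2 Variance reduction

The closest contraction result we know is due to Mangold et al. [5, Lemma 4.1]. It treats stochastic SCAFFOLD, that is, the full mask, under $\eta\le1/(2\beta)$ and $\eta K(\beta+\mu)\le1$. For exact gradients, Theorem 1 extends contraction to all masks and to the largest possible range.

ProxSkip [6] allows long local phases by randomizing their length. Our Lyapunov functions, which combine the model and the control variates, follow [5, 6]. Tovmasyan et al. [7] go beyond $\eta K\beta=O(1)$ for another version of SCAFFOLD under Hessian similarity. We use the same last-iterate inequality in Proposition 1. None of [5, 6, 7] considers partial masks.

### 2.3 Cycles and universality

Momentum methods can cycle on strongly convex functions [10, 11], and our contraction proof is a dissipation argument in the spirit of [10]. Learning in matrix games can approximate arbitrary dynamics [14]. The idea of choosing a nonlinearity so that a prescribed flow appears on an invariant manifold comes from work on delay and parabolic equations [12, 13]. Here the additional difficulty is to do this with fixed convex losses, arbitrarily close to the contraction threshold.

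## 3. Method

### 3.1 Problem statement

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$. Each $f_i$ is $\beta$-smooth and $\mu$-strongly convex with $\mu>0$, and $x^*$ is the minimizer of $f$. Gradients are exact, all clients participate, and the server step size is $1$, as in the experiments of [1].

| Symbol | Meaning |
|---|---|
| $K\ge2$ | number of local steps |
| $\eta$, $\gamma=\eta\beta\in(0,1]$ | local step size and its normalization |
| $p\in\{0,1\}^d$, $P=\operatorname{diag}(p)$ | mask, called *partial* if $p\ne\mathbf 0,\mathbf 1$ |
| $u_i=K\eta(c_i-c)$ | client minus server control variate, rescaled |
| $\zeta_{1-p}^2=\frac1N\sum_i\lVert(I-P)\nabla f_i(x^*)\rVert^2$ | uncorrected heterogeneity |

The state is $z=(x,u)$, where $Pu_i=u_i$ and $\sum_iu_i=0$. We write $\|u\|^2=\frac1N\sum_i\|u_i\|^2$ and $\|z\|^2=\|x\|^2+\|u\|^2$. The standard initialization has $u=0$. In these variables, one round of FedPVR is

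$$y_{i,0}=x,\qquad y_{i,k+1}=y_{i,k}-\eta\nabla f_i(y_{i,k})+u_i/K\quad(0\le k<K),\tag{1}$$

$$x^+=\frac1N\sum_iy_{i,K},\qquad u_i^+=u_i-P(y_{i,K}-x^+).\tag{2}$$

### 3.2 Motivation

The usual test cases show no instability. We record them as background, with short proofs in Appendix A.

**Proposition 1.** *For every $K$ and every initial state:*

*(a) if $p=\mathbf 0$, FedPVR converges to its unique fixed point;*

*(b) if $\zeta_{1-p}=0$, in particular if $p=\mathbf 1$, then $x^r\to x^*$;*

*(c) if the $f_i$ are quadratic, a round is a contraction for every mask.*

A failure therefore needs a partial mask, uncorrected heterogeneity and non-constant curvature together. The following example shows how they interact.

Take a corrected scalar $b$ and a second, slowly moving scalar $\theta$. Suppose that at local step $k$ a client sees the loss $\frac12(b-\psi_k\theta)^2$, with step size $1$ on $b$. A mirror client sees $\frac12(b+\psi_k\theta)^2$. All these losses are convex and minimized at the origin. With $\theta$ frozen, the control variate settles at the value $h$ per step that returns $b$ to $0$ at the end of the round. For $K=6$, $\theta=1$ and the schedule below, that value is $h=1$.

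| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\psi_k$ | 1.5 | 3 | 3.5 | 3 | 1.5 | −1 |
| $b_k$ | 0 | 2.5 | 4 | 4.5 | 4 | 2.5 |
| $g_k=b_k-\psi_k$ | −1.5 | −0.5 | 0.5 | 1.5 | 2.5 | 3.5 |

The negative gradients in $\theta$ sum to $\sum_k\psi_kg_k=11/4>0$, so the round pushes $\theta$ *away* from the minimizer. This repulsion can cancel the restoring force of a strongly convex regularizer. Once it does, a small perturbation of the losses decides where $\theta$ goes. An uncorrected coordinate that drifts during the round supplies the schedule, so the losses need not actually depend on $k$.

### 3.3 Convergence threshold

The threshold is

$$\gamma^2(K^2-1)\le24(2-\gamma).\tag{T}$$

It holds whenever $\eta K\beta\le5$ and fails whenever $\eta K\beta\ge4\sqrt3$. For $\gamma=1$ it reads $K\le5$.

**Theorem 1.** *Assume (T), and let $\rho=(K-1+4/\gamma)/(2K)$. There is $C_{\gamma,K}>0$, depending only on $\gamma$ and $K$, such that for every mask one round multiplies the squared distance*

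$$\|x-x'\|^2+\rho\|u-u'\|^2$$

*between any two states by at most $1-C_{\gamma,K}\,\mu/\beta$. In particular, FedPVR has a unique fixed point and converges to it linearly.*

**Theorem 2.** *Assume that (T) fails. Let $n\ge1$ and $d\ge n+2$, and let $p$ be any partial mask. Select one corrected coordinate, one uncorrected coordinate, and a block $\theta$ of $n$ other coordinates. Let $F$ be a smooth, compactly supported vector field on $\mathbb R^n$ with flow $\varphi_t$, and let $D,\epsilon>0$.*

*Then there are $t\in(0,\epsilon]$, $\mu>0$, and $N=2n$ losses $f_i\in C^2(\mathbb R^d)$ with $\mu I\preceq\nabla^2f_i\preceq\beta I$ for which the following holds. There is a $C^2$ embedding $Z$ of $\mathbb R^n$ in the state space, whose $\theta$-component is a diffeomorphism uniformly within $\epsilon$ of the identity, such that:*

1. *If $\|\omega\|\le D$ and $z^0=Z(\omega)$, then $z^r=Z(\varphi_{rt}(\omega))$ for all $r\ge0$.*
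2. *If $\|z^0\|\le D$, there is $\omega$ with $\|\omega-\theta^0\|\le\epsilon$ such that $\|z^r-Z(\varphi_{rt}(\omega))\|\to0$ geometrically.*
3. *If $F(0)=0$, then FedAvg and SCAFFOLD, run on the same losses with the same $\eta$ and $K$, converge to $x^*=0$ from every initial state.*

Part 2 includes the standard initialization $u=0$. A single corrected coordinate suffices, and so does a single uncorrected one.

**Corollary 1.** *Assume that (T) fails and that the mask is partial. On smooth strongly convex problems, FedPVR can have:*

*(a) any prescribed finite number of fixed points that each attract an open set of states, with two clients and $d\ge3$;*

*(b) an open set of initial models from which, with $u^0=0$, $x^r$ does not converge, with four clients and $d\ge4$;*

*(c) a compact invariant set with positive topological entropy, with six clients and $d\ge5$.*

*In each case, FedAvg and SCAFFOLD can both be made to converge to the exact minimizer.*

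*Proof.* Apply Theorem 2 with $\epsilon$ small and a ball of radius $D$ containing the support of $F$. For (a), take a field on $\mathbb R$ with the required number of sinks. For (b), take a planar field that rotates an annulus at unit speed. For (c), take a field on $\mathbb R^3$ containing a suspended horseshoe. Its time-$t$ map has positive entropy for every $t>0$ [16]. All three fields can be chosen to vanish at $0$. ∎

Thus, for any partial mask in dimension $d\ge3$, the fixed point is unique on all smooth strongly convex problems **if and only if** (T) holds. The fixed points do not depend on the server step size, so this equivalence holds for every positive server step size.

### 3.4 Averaged partial variance reduction

The energy that a control variate injects depends on the whole local path, but (2) observes only its endpoint. To remove this mismatch, keep (1) and form

$$\bar y_i=\frac1K\sum_{k=1}^Ky_{i,k},\qquad \hat y_i=\sum_{k=1}^K\frac{2(K+1-k)}{K(K+1)}\,y_{i,k}.$$

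Then replace (2) by

$$x^+=\frac1N\sum_i\bar y_i,\qquad u_i^+=u_i-P\Big(\hat y_i-\frac1N\sum_j\hat y_j\Big).\tag{3}$$

Clients send $\bar y_i$ and $P\hat y_i$, and receive the means of these vectors. The message sizes are those of Algorithm I in [1].

**Theorem 3.** *Let $\alpha=\frac{\eta\mu(K-1)}{2(1+\eta\mu K)}$. For every mask and every $K\ge2$, a round of (1), (3) multiplies the squared distance*

$$\frac{\|x-x'\|^2}{1-\alpha}+\frac{K+1}{2K}\|u-u'\|^2$$

*by at most $1-\min\{\alpha,1/K\}$. If $\eta\mu K^2\le1$, this factor is at most $1-\eta\mu K/6$, and the limit satisfies*

$$\|x^\infty-x^*\|\le21\min\{1,\eta K\beta\}\,\zeta_{1-p}/\mu.$$

## 4. Conclusion

A partial mask is not dynamically intermediate between FedAvg and SCAFFOLD. It is contractive up to (T) and can follow arbitrary flows immediately beyond it. Averaging the local iterates with matched weights restores contraction.

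Theorem 2 is a worst-case statement. Its losses are engineered, their condition number can be large, and the prescribed motion occurs on a scale that is small compared with $\zeta_{1-p}/\beta$. It does not exclude error bounds in terms of $\zeta_{1-p}$, and it does not show that the networks trained in [1] behave this way. Whether the mechanism appears with standard losses remains open.

## References

[1] B. Li, M. N. Schmidt, T. S. Alstrøm, S. U. Stich. Partial variance reduction improves non-convex federated learning on heterogeneous data. arXiv:2212.02191.

[2] H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[4] G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, P. Richtárik. From local SGD to local fixed-point methods for federated learning. ICML, 2020.

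[5] P. Mangold, A. Durmus, A. Dieuleveut, E. Moulines. Scaffold with stochastic gradients: New analysis with linear speed-up. ICML, 2025.

[6] K. Mishchenko, G. Malinovsky, S. U. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.

[7] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.

[8] A. Khandelwal, M. Crawshaw, M. Liu. How edge of stability hinders SCAFFOLD in federated optimization. arXiv:2608.25873.

[9] Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973.

[10] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[11] B. Goujaud, A. Dieuleveut, A. Taylor. Counter-examples in first-order optimization: A constructive approach. arXiv:2303.10503.

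[12] K. P. Rybakowski. Realization of arbitrary vector fields on invariant manifolds of delay equations. J. Differential Equations, 1994.

[13] P. Poláčik. High-dimensional ω-limit sets and chaos in scalar parabolic equations. J. Differential Equations, 1995.

[14] G. P. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[16] A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems.* Cambridge, 1995.

# Appendix

## A. Technicalities

### A.1 Additional definitions

We stack client vectors in $(\mathbb R^d)^N$, with inner product $\frac1N\sum_i\langle y_i,y_i'\rangle$, and identify $x$ with $(x,\dots,x)$. Let $\Pi$ be the averaging projection and $Q=(I-\Pi)P$. These are orthogonal projections with $\Pi Q=0$, $\Pi x=x$ and $Qu=u$. Hence $\langle x,u\rangle=0$, and (2) reads

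$$x^+=\Pi y_K,\qquad u^+=u-Qy_K.$$

Define

$$q=\frac2\gamma-1\ge1,\qquad \delta=q+1-\frac{K^2-1}{12q},\qquad \ell_k=k-\frac{K-1}2\quad(0\le k<K).$$

Condition (T) is equivalent to $\delta\ge0$. Also $\sum_k\ell_k=0$ and $\sum_k\ell_k^2=K(K^2-1)/12$.

When we compare two runs, $x,u,y_k$ denote their *differences*. We then put $h=u/K$ and let $G_k$ be $\eta$ times the difference of the stacked gradients at step $k$. Thus $y_{k+1}=y_k-G_k+h$, which gives

$$\|y_{k+1}\|^2=\|y_k-G_k\|^2+2\langle h,y_{k+1}\rangle-\|h\|^2.\tag{4}$$

Since $x^+=\Pi(y_K-u)$ and $u^+=-Q(y_K-u)$, we also have

$$\|x^+\|^2+\|u^+\|^2\le\|y_K-u\|^2.\tag{5}$$

### A.2 Basic inequalities

**Lemma 1.** *Let $\Delta_k=\langle G_k,y_k-G_k/\gamma\rangle$. Then*

$$\|y_k-G_k\|^2=\|y_k\|^2-q\|G_k\|^2-2\Delta_k,\qquad \Delta_k\ge\eta\mu\|y_k-G_k/\gamma\|^2,$$

*and $\|y_k-G_k\|^2\le(1-\eta\mu)\|y_k\|^2$.*

*Proof.* The identity follows by expansion. Co-coercivity gives $\Delta_k\ge0$, and its strongly convex form [15, Theorem 2.1.12] is $\langle G_k-\eta\mu y_k,\ y_k-G_k/\gamma\rangle\ge0$. Therefore

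$$\Delta_k\ge\eta\mu\langle y_k,y_k-G_k/\gamma\rangle=\eta\mu\big(\|y_k-G_k/\gamma\|^2+\Delta_k/\gamma\big),$$

which proves the bound on $\Delta_k$. Finally, $\|G_k\|^2\le\langle G_k,y_k\rangle$ because $\gamma\le1$, and $\langle G_k,y_k\rangle\ge\eta\mu\|y_k\|^2$. These give the last claim. ∎

### A.3 Proof of Proposition 1

(a) Here $u=0$, so Lemma 1 shows that a round is a contraction.

(b) The state $z^*=(x^*,u^*)$ with $u_i^*=K\eta\nabla f_i(x^*)$ is a fixed point. Let tildes denote differences from its run. Client $i$ performs gradient descent on $\hat f_i=f_i-\langle u_i,\cdot\rangle/(K\eta)$, so the standard last-iterate inequality gives

$$2K\eta\big(\hat f_i(y_{i,K})-\hat f_i(x^*)\big)\le\|\tilde x\|^2-\|\tilde y_{i,K}\|^2.$$

By strong convexity, the left side is at least $-2\langle\tilde u_i,\tilde y_{i,K}\rangle+K\eta\mu\|\tilde y_{i,K}\|^2$. With (5), this yields $\|\tilde z^+\|^2\le\|\tilde z\|^2-K\eta\mu\|\tilde y_K\|^2$. Summing over rounds shows that $\tilde y_K\to0$, and hence $\tilde x\to0$.

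(c) Work in an eigenbasis of the Hessian of client $i$. For an eigenvalue $\lambda$, the corresponding coordinate of the difference of two runs satisfies $y_K-u=Mx-(1-S)u$, where

$$M=(1-\eta\lambda)^K,\qquad S=\frac1K\sum_{k<K}(1-\eta\lambda)^k.$$

Since $0\le M<S\le1$, we have $M^2+(1-S)^2<1$. Cauchy–Schwarz and (5) finish the proof. ∎

## B. Convergence of FedPVR below the threshold

Put $g_k=1+\ell_k/q$, and note that $\rho=(K+1+2q)/(2K)$.

**Lemma 2 (progress in one round).** *The difference of two runs satisfies*

$$\|x^+\|^2+\rho\|u^+\|^2\le\|x\|^2+\rho\|u\|^2-\frac\delta K\|u\|^2-\frac12\sum_k\|G_k-g_kh\|^2-2\sum_k\Delta_k.$$

*Proof.* Sum (4) over $k$. Use Lemma 1, the formula $y_{k+1}=x+(k+1)h-\sum_{j\le k}G_j$, and $\langle x,h\rangle=0$. This gives

$$\|y_K\|^2-\|x\|^2=\|u\|^2-2\sum_k(K-k)\langle h,G_k\rangle-q\sum_k\|G_k\|^2-2\sum_k\Delta_k.$$

Let $\bar G=\frac1K\sum_kG_k$, so that $u^+=KQ\bar G$. Write $K-k=\frac{K+1}2-\ell_k$, separate $G_k$ into $\bar G$ and $G_k-\bar G$, and complete the square in the latter. We obtain

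$$\|y_K\|^2-\|x\|^2=\Big(1+\frac{K^2-1}{12qK}\Big)\|u\|^2-\frac{K+1}K\langle u,u^+\rangle-\frac qK\|u^+\|^2-q\mathcal E-2\sum_k\Delta_k,$$

where

$$\mathcal E=K\|(I-Q)\bar G\|^2+\sum_k\|G_k-\bar G-\ell_kh/q\|^2.$$

Next, $\|x^+\|^2\le\|y_K\|^2-\|Qy_K\|^2$ and $Qy_K=u-u^+$. Substituting $2\langle u,u^+\rangle=\|u\|^2+\|u^+\|^2-\|u-u^+\|^2$ gives

$$\|x^+\|^2+\rho\|u^+\|^2\le\|x\|^2+\Big(\rho-\frac\delta K\Big)\|u\|^2-\frac{K-1}{2K}\|u-u^+\|^2-q\mathcal E-2\sum_k\Delta_k.$$

The lemma follows from $\sum_k\|G_k-g_kh\|^2=\mathcal E+\|u-u^+\|^2/K$, together with $q\ge1$ and $K\ge2$. ∎

**Proof of Theorem 1.** By orthogonality of $x$ and $h$,

$$\|x\|^2+\frac{g_0^2}{\gamma^2}\|h\|^2=\Big\|x-\frac{g_0h}\gamma\Big\|^2\le2\Big\|x-\frac{G_0}\gamma\Big\|^2+\frac2{\gamma^2}\|G_0-g_0h\|^2.$$

Multiply by $\eta\mu\gamma/4$. By Lemma 1 and $\eta\mu\le\gamma\le1$, the right side becomes at most $2\Delta_0+\frac12\|G_0-g_0h\|^2$. Since $\delta\ge0$, the decrease in Lemma 2 is therefore at least

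$$\frac\mu\beta\Big[\frac{\gamma^2}4\|x\|^2+\Big(\frac{g_0^2}{4K^2}+\frac\delta K\Big)\|u\|^2\Big].$$

The coefficient of $\|u\|^2$ is positive. Indeed, $g_0=0$ forces $K=2q+1$, and then $\delta=\frac23(q+1)>0$. This gives $C_{\gamma,K}>0$, and Banach's fixed point theorem completes the proof. ∎

## C. Dynamics of FedPVR above the threshold

We first construct losses that may depend on the local step $k$, and then remove this dependence with a clock. Call the selected corrected coordinate $a$ and the selected uncorrected coordinate $s$.

Each coordinate $x_l$ other than $(s,a,\theta)$ receives the separate loss $\frac\beta2x_l^2$ on every client. Such coordinates and their control variates tend to zero geometrically by Proposition 1(c), and we omit them.

### C.1 A repelling loop

Choose $\gamma_0\in(0,\gamma)$ for which (T) still fails. Let $q_0$ and $\delta_0<0$ be the corresponding values of $q$ and $\delta$. For a schedule $\psi\in\mathbb R^K$ and scalars $\theta,w$, consider

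$$b_0=0,\qquad g_k=\gamma_0(b_k-\psi_k\theta),\qquad b_{k+1}=b_k-g_k-\mathbf 1_{k=0}\,w+h.\tag{6}$$

The coefficient of $h$ in $b_K$ is $KS_0$, where $S_0=\frac1K\sum_{k<K}(1-\gamma_0)^k\in(0,1)$. So exactly one $h$ gives $b_K=0$, and it is linear in $(\theta,w)$. For this $h$, define $\Gamma$ and $\Gamma'$ by

$$\sum_k\psi_kg_k=\Gamma\theta+\Gamma'w.$$

**Lemma 3.** *There is a schedule with $\Gamma>0$ and $\Gamma'\ne0$.*

*Proof.* With $\theta=1$ and $w=0$, equation (6) is solved by

$$h=1,\qquad b_k=\frac{k(K-k)}{2q_0},\qquad g_k=1+\frac{\ell_k}{q_0},\qquad\psi_k=b_k-\frac{g_k}{\gamma_0}.$$

Summing $b_{k+1}^2=(b_k-g_k)^2+2b_{k+1}-1$ over $k$ gives $2\sum b_kg_k=\sum g_k^2+2\sum b_k-K$. With $\Sigma=\sum\ell_k^2$, we have $\sum b_k=\Sigma/q_0$ and $\sum g_k^2=K+\Sigma/q_0^2$. Hence

$$2\Gamma=2\sum_kb_k-K-q_0\sum_kg_k^2=-K\delta_0>0.$$

As $\Gamma$ is continuous in $\psi$, it stays positive near this schedule.

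Next, $\Gamma'=\gamma_0\sum_k\psi_kb_k'$, where $b'$ is the closed solution of (6) for $\theta=0$, $w=1$. This solution does not depend on $\psi$. It is not identically zero, since otherwise step $0$ would force $h=1$ and step $1$ would force $h=0$. So $\Gamma'$ is a nonzero linear functional of $\psi$, and a small perturbation of the schedule makes $\Gamma'\ne0$. ∎

### C.2 Scheduled losses

Fix this schedule. Index the clients by $i=(j,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$. At step $k$, let $\eta$ times the loss of client $i$ be

$$\phi_{i,k}(a,\theta)=\frac{\gamma_0}2(a-\sigma\lambda\psi_k\theta_j)^2+\frac{\lambda^2}2\sum_{l=1}^n\kappa_l\theta_l^2+\mathbf 1_{k=0}\,\sigma\lambda^2\sin(a/\lambda)\,W_j(\theta).\tag{7}$$

The parameters $\lambda>0$, $\kappa\in\mathbb R^n$ and $W:\mathbb R^n\to\mathbb R^n$ will be chosen below.

Rescale by $a=\lambda b$. Write the $a$-component of $u_i$ as $\lambda Kh_i$, and its $\theta$-component as $u_i^\theta$. The latter vanishes on uncorrected coordinates. If the server has $b=0$, the local steps are exactly

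$$\begin{aligned}
g_{i,k}&=\gamma_0\big(b_{i,k}-\sigma\psi_k(\theta_{i,k})_j\big),\\
b_{i,k+1}&=b_{i,k}-g_{i,k}-\mathbf 1_{k=0}\,\sigma w_j+h_i,\\
\theta_{i,k+1}&=\theta_{i,k}+\lambda^2\big(\sigma\psi_kg_{i,k}e_j-\kappa\odot\theta_{i,k}\big)+u_i^\theta/K,
\end{aligned}\tag{8}$$

with $w=W(\theta)$ evaluated at the server point. For now, regard (8) and (2) as a linear system on the whole state space, with a free input $w\in\mathbb R^n$.

**Lemma 4 (normal form).** *For all small $\lambda>0$ there are $\kappa=\kappa(\lambda)$, converging to $\frac\Gamma{nK}\mathbf 1$ as $\lambda\to0$, and linear coordinates $(\omega,\nu)$ with $\omega\in\mathbb R^n$, in which a round of this system is*

$$\omega^+=\omega+Bw,\qquad\nu^+=A\nu+B'w,\qquad\text{with}\quad\theta=\omega-X\nu.$$

*Here $B$ is invertible, $A$ has spectral radius below $1$, and $\|\omega-\theta\|=O(\lambda)\|z\|$. Moreover, there is an $A$-invariant subspace $\mathcal S'$ containing the range of $B'$ such that $b=0$ whenever $\nu\in\mathcal S'$.*

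*Proof.* Collect the variables other than $\theta$ in $\chi=(b,(h_i),(u_i^\theta))$. Since $\sum_iu_i^\theta=0$, a round has the form

$$\theta^+=\theta+\lambda^2(T_{11}\theta+T_{12}\chi+U_1w),\qquad\chi^+=T_{21}\theta+T_{22}\chi+U_2w,$$

where all matrices are polynomial in $(\lambda^2,\kappa)$.

At $\lambda=0$, the new $u^\theta$ is zero. If also $\theta$, $u^\theta$ and $w$ vanish, then $b^+=(1-\gamma_0)^Kb$ and $h_i^+=(1-S_0)h_i$. Thus $T_{22}$ has spectral radius below $1$ at $\lambda=0$, and for small $\lambda$ when $\kappa$ is bounded. Define

$$J=T_{11}+T_{12}(I-T_{22})^{-1}T_{21},\qquad\hat U=U_1+T_{12}(I-T_{22})^{-1}U_2.$$

Then $J\theta+\hat Uw$ is the value of $T_{11}\theta+T_{12}\chi+U_1w$ at the equilibrium of the $\chi$-equation.

*Making $J$ vanish.* At $\lambda=0$, this equilibrium has $b=0$ and $u^\theta=0$. Client $(j,\sigma)$ follows $\sigma$ times the closed solution of (6) for $(\theta_j,w_j)$. Averaging (8) over clients gives

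$$J=\frac\Gamma nI-K\operatorname{diag}(\kappa),\qquad\hat U=\frac{\Gamma'}nI\qquad\text{at }\lambda=0.$$

For $w=0$, negating the $j$-th coordinate of $\theta$ and of each $u_i^\theta$, while exchanging clients $(j,\pm1)$, is a symmetry of the system. So $J$ commutes with all coordinate reflections and is diagonal for every small $\lambda$. The implicit function theorem, applied to its diagonal, gives $\kappa(\lambda)$ with $J=0$. For small $\lambda$, $\hat U$ is invertible.

*Changing coordinates.* Put

$$X=\lambda^2T_{12}(I-T_{22})^{-1},\qquad\tilde\omega=\theta+X\chi,\qquad A=T_{22}-T_{21}X.$$

Then $A$ has spectral radius below $1$ for small $\lambda$, and

$$\tilde\omega^+=\tilde\omega+\lambda^2\hat Uw,\qquad\chi^+=T_{21}\tilde\omega+A\chi+U_2w.$$

With $L=(I-A)^{-1}T_{21}$, set $\nu=\chi-L\tilde\omega$ and $\omega=(I-XL)\tilde\omega$. This gives the normal form, with $B=\lambda^2(I-XL)\hat U$ and $B'=U_2-\lambda^2L\hat U$. Since $X=O(\lambda^2)$ and $\nu=O(\|z\|/\lambda)$, we get $\|\omega-\theta\|=O(\lambda)\|z\|$.

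*The subspace.* Consider the involution that negates $b$ and all $h_i$, and exchanges clients $(j,\pm1)$ for all $j$. It preserves $\theta$ and commutes with a round for each fixed input $w$. Its fixed subspace $\mathcal S$ is therefore invariant for every input, and $b=0$ on $\mathcal S$.

The set $\{\nu=0\}$ is the set of equilibria for $w=0$, and it is parametrized by $\theta$. So the involution fixes it pointwise, and $\mathcal S=\mathbb R^n\times\mathcal S'$ in the coordinates $(\omega,\nu)$. Invariance of $\mathcal S$ gives the stated properties of $\mathcal S'$. ∎

Fix $\lambda$ so small that Lemma 4 applies, all $\kappa_l$ are positive, and $\|\omega-\theta\|\le\epsilon/2$ for $\|z\|\le D$. The quadratic part of (7) is then positive definite, with largest Hessian eigenvalue $\gamma_0+O(\lambda^2)$. We also require this eigenvalue to be below $\gamma$. From now on, constants may depend on $\lambda$ and $F$, but not on $t$.

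### C.3 Embedding the flow

**Lemma 5.** *For all small $t>0$ there is $W$ with $\|W\|_{C^2}=O(t)$ such that parts 1 and 2 of Theorem 2 hold for the scheduled losses (7). All server and local iterates in those parts stay in a bounded set. If $F(0)=0$, then $W(0)=0$.*

*Proof.* Choose a norm on $\nu$ with $\|A\|\le m<1$. Define

$$w(\omega)=B^{-1}(\varphi_t(\omega)-\omega),\qquad\mathcal N(\omega)=\sum_{l\ge1}A^{l-1}B'\,w(\varphi_{-lt}(\omega)).$$

We have $\|w\|_{C^2}=O(t)$. For a suitable $C$, the map $\varphi_\tau$ has Lipschitz constant at most $e^{C|\tau|}$ and second derivative at most $Ce^{C|\tau|}$. For small $t$, the series therefore converges in $C^2$, and $\|\mathcal N\|_{C^2}=O(t)$.

Hence $\Xi=\mathrm{id}-X\mathcal N$ is a $C^2$ diffeomorphism within $O(t)$ of the identity. Set

$$W=w\circ\Xi^{-1},\qquad Z(\omega)=(\omega,\mathcal N(\omega)).$$

Then $\|W\|_{C^2}=O(t)$. If $F(0)=0$, then $w$, $\mathcal N$, $\Xi$ and $W$ all vanish at $0$.

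*Exact conjugacy.* At $Z(\omega)$ we have $\mathcal N(\omega)\in\mathcal S'$, so $b=0$. Also $\theta=\Xi(\omega)$. The round is thus given by (8) with input $W(\theta)=w(\omega)$, and

$$\omega^+=\varphi_t(\omega),\qquad\nu^+=A\mathcal N(\omega)+B'w(\omega)=\mathcal N(\varphi_t(\omega)).$$

This proves part 1.

*Attraction.* At a general state, the only nonlinear term in (7) is evaluated at the server point. A round is therefore $(\omega,\nu)\mapsto(\omega,A\nu)$ plus a fixed linear function of $\cos(b)W(\theta)$ and $\sin(b)\nabla W(\theta)$. This added term has Lipschitz constant $O(t)$.

Let $e=\nu-\mathcal N(\omega)$. Comparing the rounds started at $(\omega,\nu)$ and at $Z(\omega)$ gives

$$\|\omega^+-\varphi_t(\omega)\|\le O(t)\|e\|,\qquad\|e^+\|\le(m+O(t))\|e\|.$$

Put $m'=(1+m)/2$. Take $t$ small enough that $m+O(t)\le m'$ and $m'e^{2Ct}\le(1+m')/2$. The points $\varphi_{-rt}(\omega^r)$ then have increments $O(t)(m'e^{Ct})^r\|e^0\|$. They converge to some $\omega^\infty$, and

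$$\|\omega^\infty-\omega^0\|=O(t)\|e^0\|,\qquad\|\omega^r-\varphi_{rt}(\omega^\infty)\|=O(t)(m'e^{2Ct})^r\|e^0\|.$$

Since $e^0$ is uniformly bounded for $\|z^0\|\le D$, part 2 follows for small $t$.

Finally, $F$ has compact support, so $\varphi_\tau-\mathrm{id}$ is bounded uniformly in $\tau$. The estimates above then bound all server states uniformly, and hence all local iterates. ∎

### C.4 Proof of Theorem 2

Fix $t\le\epsilon$ so small that Lemma 5 applies and, for some $\mu_1\in(0,\gamma/6]$,

$$2\mu_1I\preceq\nabla^2\phi_{i,k}\preceq(\gamma-\mu_1)I\quad\text{everywhere}.$$

Write $y=(a,\theta)$. Let $D'\ge1$ bound $\|y\|$ along all local iterates in Lemma 5.

*The losses.* The numbers $\tau_k=1-(1-\gamma/2)^k$, $0\le k<K$, are distinct. Choose smooth functions $\pi_k:\mathbb R\to[0,1]$ with disjoint compact supports and $\pi_k=1$ near $\tau_k$. Choose a smooth $\vartheta_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $M\ge1$, put

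$$\vartheta(y)=\vartheta_0\big(M^{-1}\ln(\|y\|/D')\big),\qquad\vartheta(0)=1.$$

For $i=(j,\sigma)$ and $\Lambda\ge1$, define

$$\eta f_i(s,y)=\frac\gamma4(s-\sigma\Lambda)^2+\frac\gamma4\|y\|^2+\sum_{k=0}^{K-1}\pi_k\Big(\frac{\sigma s}\Lambda\Big)\,\vartheta(y)\Big(\phi_{i,k}(y)-\frac\gamma4\|y\|^2\Big).\tag{9}$$

These losses do not depend on the step or the round.

*Convexity and smoothness.* The Hessian of (9) splits into three parts.

- The terms in which neither $\pi_k$ nor $\vartheta$ is differentiated form a block diagonal matrix. Its $s$-block is $\gamma/2$, and its $y$-block is a convex combination of $\frac\gamma2I$ and the $\nabla^2\phi_{i,k}$. Its eigenvalues lie in $[2\mu_1,\gamma-\mu_1]$.
- The terms in which $\vartheta$ is differentiated but $\pi_k$ is not are $O(1/M)$. Indeed, they vanish for $\|y\|\le D'$. Elsewhere, $\nabla\vartheta=O(1/(M\|y\|))$ and $\nabla^2\vartheta=O(1/(M\|y\|^2))$, while the last factor in (9) is $O(\|y\|^2)$ with gradient $O(\|y\|)$.
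- The terms in which $\pi_k$ is differentiated are $O(1/\Lambda)$ for fixed $M$, because $\vartheta$ has compact support.

Choose $M$, and then $\Lambda$, large enough that the last two parts have total norm at most $\mu_1$. Then $\mu I\preceq\nabla^2f_i\preceq\beta I$ with $\mu=\mu_1/\eta$.

*The clock.* Enlarge $\Lambda$ so that $\pi_k=1$ within distance $2D/\Lambda$ of $\tau_k$. Suppose the server has $|s|\le D$. The coordinate $s$ has no control variate, and induction on $k$ shows that

$$s_{i,k}=\sigma\Lambda\tau_k+(1-\gamma/2)^ks$$

and that $y_{i,k}$ equals the scheduled iterate of Lemma 5. The induction step holds because, near such a point, (9) equals $\frac\gamma4(s-\sigma\Lambda)^2+\phi_{i,k}(y)$.

Averaging over the two signs gives $s^+=(1-\gamma/2)^Ks$, so the argument repeats in every round. Extend $Z$ by $s=0$. Parts 1 and 2 now follow from Lemma 5.

*The endpoints.* Suppose $F(0)=0$. Then $W(0)=0$, so $\nabla\phi_{i,k}(0)=0$ for all $i$ and $k$. At the origin, $\eta\nabla f_i$ has only an $s$-component, equal to $-\sigma\gamma\Lambda/2$. These components cancel across clients, so $x^*=0$.

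A FedAvg round from the origin keeps $y=0$ and returns $s=0$. The origin is therefore its fixed point. Proposition 1(a) and (b) give part 3. ∎

## D. Convergence of the averaged method

**Proof of Theorem 3.** Consider the difference of two runs, and let $\bar\rho=(K+1)/(2K)$. By (4) and Lemma 1,

$$\|y_k\|^2\le(1-\eta\mu)\|y_{k-1}\|^2+2\langle h,y_k\rangle-\|h\|^2.$$

Sum this over $k=1,\dots,m$, and average over $m=1,\dots,K$. The inequality with index $k$ receives weight $(K+1-k)/K$, which is proportional to the weight of $y_k$ in $\hat y$. Dropping a nonnegative term on the left gives

$$\frac1K\sum_{k=1}^K\big(1+\eta\mu(K-k)\big)\|y_k\|^2\le\|x\|^2+2\bar\rho\langle u,\hat y\rangle-\frac{\bar\rho}K\|u\|^2.$$

Since $u^+=u-Q\hat y$, Jensen's inequality gives

$$\bar\rho\|u^+\|^2\le\bar\rho\|u\|^2-2\bar\rho\langle u,\hat y\rangle+\frac1K\sum_{k=1}^K\|Qy_k\|^2.$$

Add the two inequalities and use $\|y_k\|^2\ge\|\Pi y_k\|^2+\|Qy_k\|^2$. This yields

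$$\frac1K\sum_{k=1}^K\big(1+\eta\mu(K-k)\big)\|\Pi y_k\|^2+\bar\rho\|u^+\|^2\le\|x\|^2+\Big(1-\frac1K\Big)\bar\rho\|u\|^2.$$

We have $\frac1K\sum_{k=1}^K(1+\eta\mu(K-k))^{-1}\le1-\alpha$. By Cauchy–Schwarz, the first term on the left is therefore at least $\|x^+\|^2/(1-\alpha)$. This proves the contraction.

If $\eta\mu K^2\le1$, then $\alpha\ge\eta\mu K/6$ and $1/K\ge\eta\mu K$. The squared distance contracts by $1-\eta\mu K/6$, and the distance itself by $1-\eta\mu K/12$.

It remains to bound the bias. Start a round at $z^*=(x^*,u^*)$ with $u_i^*=K\eta P\nabla f_i(x^*)$. Gradient descent has non-increasing step lengths, so $\|y_k-x^*\|\le k\eta\zeta_{1-p}$. Moreover,

$$y_{i,k}-x^*=-k\eta(I-P)\nabla f_i(x^*)-\eta\sum_{l<k}\big(\nabla f_i(y_{i,l})-\nabla f_i(x^*)\big).$$

Both $\Pi$ and $Q$ annihilate the first term. The second has norm at most $\gamma K^2\eta\zeta_{1-p}/2$. Hence $\|\Pi y_k-x^*\|$ and $\|Qy_k\|$ are both at most

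$$E=\min\{1,\gamma K\}\,K\eta\zeta_{1-p}.$$

Since $\alpha<1/2$ and $\bar\rho\le1$, the round moves $z^*$ by at most $\sqrt3E$ in the contraction norm. The fixed point is therefore within

$$\frac{12\sqrt3\,E}{\eta\mu K}\le21\min\{1,\gamma K\}\,\frac{\zeta_{1-p}}\mu$$

of $z^*$ in that norm, which dominates $\|x^\infty-x^*\|$. ∎
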